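# A Two-Way Quadrangle Theorem: Canonical Regret and Error for Mixture Concave Measures of Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Quadrangle Theorem of Rockafellar and Uryasev projects measures of regret and error onto measures of risk and deviation. Many errors have the same projection, and the theorem does not say which is the natural one. We answer this under two requirements: the error should not increase when residuals shrink toward zero, and it should be concave under mixtures of distributions.

For an arbitrary subregular measure of risk, we determine exactly when the first requirement can be met. On an atomless probability space, both can be met exactly when the risk measure is itself mixture concave. In that case we construct a canonical regret and error from the risk measure alone, preserving regularity, monotonicity and positive homogeneity. All four sides of the quadrangle then become one-to-one correspondences. Under a further condition, called sharpness, the canonical error is the greatest one meeting the two requirements.

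The construction returns every regular error of expectation type and every $\mathcal L^r$ norm. For a spectral risk measure whose profile crosses 1 at a single level, it gives an explicit error with a quantile as its statistic. That error is the only one meeting both requirements if and only if the profile is continuous at the crossing.

**Keywords:** *risk quadrangle, regret measures, error measures, deviation measures, mixture concavity, spectral risk measures, quantiles, generalized regression.*

## 1 Introduction

Rockafellar and Uryasev [2013] linked four ways of quantifying a random loss $X$: risk $\mathcal R$, deviation $\mathcal D$, regret $\mathcal V$ and error $\mathcal E$. Their Quadrangle Theorem establishes the relationships in Diagram 1, where $\mathcal S$ is the associated statistic.

$$\begin{array}{c}
\mathcal R(X)=EX+\mathcal D(X),\qquad \mathcal V(X)=EX+\mathcal E(X),\\[3pt]
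\mathcal R(X)=\min_C\{C+\mathcal V(X-C)\},\qquad \mathcal D(X)=\min_C\mathcal E(X-C),\\[3pt]
\mathcal S(X)=\operatorname{argmin}_C\mathcal E(X-C).
\end{array}$$

Diagram 1: The Quadrangle Relationships

The first line can be read in either direction, but the second cannot. An error that projects onto $\mathcal D$ is called an *antecedent* of $\mathcal D$, and there are always many. One of them is $\mathcal D(X)+|EX|$, whose statistic is the mean whatever $\mathcal D$ may be. Rockafellar and Uryasev singled out the choice of natural antecedents as the essential problem in reversing their theorem. The choice has practical consequences, since it decides which regression goes with a given attitude toward risk.

Later work has weakened the hypotheses of the theorem. Rockafellar and Royset [2015] removed a limit condition, and Grechuk et al. [2026] extended the theorem to "subregular" functionals on $\mathcal L^p$. The projections remain one-way in these versions. Antecedents have been found for particular families of risk measures, but we know of no rule that starts from $\mathcal R$ alone and returns the classical errors.

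Here we give such a rule. It rests on two properties shared by all regular errors of the form $E[e(X)]$ and by all $\mathcal L^r$ norms. An error is *solid* if moving outcomes toward zero never increases it. It is *mixture concave* if it depends only on the distribution and is concave in it. We call an error with both properties *natural*.

$$\begin{array}{lcl}
\mathcal D\text{ has a solid antecedent}&\iff&\text{every }X\text{ with }\mathcal D(X)<\infty\text{ has a pivot},\\
\mathcal D\text{ has a natural antecedent}&\iff&\mathcal R\text{ is mixture concave},\\
\mathcal R\text{ mixture concave and sharp}&\Longrightarrow&\text{the natural antecedents range from }\mathcal E^\flat\text{ to }\mathcal E^\natural .
\end{array}$$

Diagram 2: The Reversal (the last two lines on an atomless space)

A *pivot* of $X$ is a constant that can be substituted for $X$ on any event without increasing the deviation. *Sharpness* means that suitably smooth distributions have only one pivot. The errors $\mathcal E^\flat$ and $\mathcal E^\natural$ are defined by formulas involving only $\mathcal R$. The canonical one is $\mathcal E^\natural$, and it is a natural antecedent even without sharpness.

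Section 2 gives examples. Section 3 supplies the definitions, states the Two-Way Quadrangle Theorem and compares it with earlier work. Section 4 contains its proof. Section 5 computes the canonical error in the expectation and spectral cases and justifies the examples.

## 2 Some Examples Showing the Reach and Limits of Reversal

The probability space in these examples is atomless. We write $q_X$ for the quantile function of $X$, and $X_\pm=\max\{0,\pm X\}$.

**Example 1: The Classical Quadrangles.** Starting from the risk measure on the left, the construction produces the error on the right:

$$\begin{array}{lll}
EX+\lambda\sigma(X)&\longmapsto&\lambda\|X\|_2,\\
\mathrm{CVaR}_\alpha(X)&\longmapsto&E[\tfrac{\alpha}{1-\alpha}X_++X_-],\\
\log E[\exp X]&\longmapsto&E[\exp X-X-1],\\
\sup X&\longmapsto&E|X|\text{ if }X\le0,\ \ \infty\text{ otherwise}.
\end{array}$$

Each is the greatest natural antecedent. The same holds for the errors in Examples 1′, 3, 7 and 9 of Rockafellar and Uryasev [2013], which include Huber's error.

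**Example 2: A Spectral Quadrangle.** Let the risk profile $\phi\ge0$ be nondecreasing on $(0,1)$ with integral 1. Suppose that $\phi<1$ on $(0,\alpha)$ and $\phi>1$ on $(\alpha,1)$ for some $\alpha\in(0,1)$. Put $\kappa_+=\phi(\alpha^+)-1$ and $\kappa_-=1-\phi(\alpha^-)$. Then

$$\begin{aligned}
\mathcal R(X)&=\int_0^1\phi(u)q_X(u)\,du,\\
\mathcal S(X)&=\text{the }\alpha\text{-quantile interval of }X,\\
\mathcal E^\flat(X)&=\int_0^1\big[(\phi(u)-1)q_X(u)\big]_+\,du,\\
\mathcal E^\natural(X)&=\mathcal E^\flat(X)+\kappa_+\int_0^\alpha[q_X(u)]_+\,du+\kappa_-\int_\alpha^1[q_X(u)]_-\,du.
\end{aligned}\tag{2.1}$$

If $\phi$ is continuous at $\alpha$, there is exactly one natural antecedent. For instance, $\phi(u)=2u$ gives the Gini deviation, with the median as statistic. The associated regression is the rank regression of Jaeckel [1972] with Wilcoxon scores, the intercept being fitted by a median.

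**Example 3: A Quadrangle That Is Not Sharp.** For $\mathcal D(X)=\frac12[\sup X-\inf X]$, the construction gives $\mathcal E^\natural(X)=\sup|X|$, as in Example 4 of Rockafellar and Uryasev [2013]. There is, however, no greatest natural antecedent.

**Example 4: Solid Reversal Only.** The deviation $E[X-EX]_+$ has the solid antecedent $\max\{EX_+,EX_-\}$ of Malandii and Uryasev [2026]. It has no natural antecedent.

**Example 5: No Solid Reversal.** The regular, coherent, law-invariant risk measure
$$\mathcal R(X)=\max\big\{\mathrm{CVaR}_{1/4}(X),\ \tfrac23EX+\tfrac13\mathrm{CVaR}_{3/4}(X)\big\}$$
belongs to no quadrangle with a solid error. Some restriction on $\mathcal R$ is therefore unavoidable.

## 3 The Main Properties and Two-Way Relationships

We work in $\mathcal L^p(\Omega)$ with $1\le p<\infty$, and assume that some event has probability strictly between 0 and 1. "Closed" means lower semicontinuous.

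**The four quantifiers.** We use the subregular axioms of Grechuk et al. [2026].

- A *measure of deviation* is a closed convex $\mathcal D:\mathcal L^p\to[0,\infty]$ that vanishes on constants and such that each nonconstant $X$ has $\mathcal D(\lambda X)>0$ for some $\lambda>0$.
- A *measure of error* is a closed convex $\mathcal E:\mathcal L^p\to[0,\infty]$ with $\mathcal E(0)=0$ and such that each $X\ne0$ has $\mathcal E(\lambda X)>0$ for some $\lambda>0$.

Either is *regular* if $\lambda=1$ always works. Measures of risk and regret are obtained by adding $EX$. We use the following known facts [Rockafellar and Uryasev, 2013; Grechuk et al., 2026].

**(K1)** The projection $\min_C\mathcal E(X-C)$ of a measure of error is a measure of deviation, and the minimum is attained. Regularity, positive homogeneity and monotonicity pass from $\mathcal V$ to $\mathcal R$.

**(K2)** $\mathcal D(X+C)=\mathcal D(X)$ for constants $C$. A monotonic $\mathcal R$ has $\mathcal D(X)\le\sup X-EX$. A regret $\mathcal V$ is monotonic if and only if $\mathcal E(X)\le E|X|$ for all $X\le0$.

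A *risk identifier* for $X\in\operatorname{dom}\mathcal R$ is a subgradient $Q$ of $\mathcal R$ at $X$.

**Solidity and pivots.** A functional $\mathcal F$ is *solid* if $\mathcal F(\theta X)\le\mathcal F(X)$ for every $X$ and every random variable $\theta$ with values in $[0,1]$. Given $\mathcal D$, define
$$\mathcal E^\flat(X)=\sup_A\mathcal D(1_AX),\qquad \Pi(X)=\{C\mid\mathcal E^\flat(X-C)\le\mathcal D(X)\},\tag{3.1}$$
where $A$ ranges over all events. For $X\in\operatorname{dom}\mathcal D$, the elements of $\Pi(X)$ are the *pivots* of $X$.

**Mixture concavity.** Whenever this notion is involved, $\Omega$ is assumed atomless. For law-invariant $\mathcal F$ we write $\mathcal F(\mu)$ for its value at a random variable with law $\mu$. We call $\mathcal F$ *mixture concave* if it is law-invariant and
$$\mathcal F(t\mu+(1-t)\nu)\ge t\mathcal F(\mu)+(1-t)\mathcal F(\nu)\quad\text{for }0<t<1.\tag{3.2}$$
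Adding $EX$ does not affect this property, and infima preserve it. It holds for all the risk measures in the numbered examples of Rockafellar and Uryasev [2013] except that of their Example 6, which is not law-invariant.

On an atomless space, every $X$ can be written as $q_X(U)$ with $U$ uniform on $(0,1)$, and $\|q_X-q_Y\|_p\le\|X-Y\|_p$. We say that laws *converge* when their quantile functions converge in $\mathcal L^p(0,1)$. Closed law-invariant functionals are lower semicontinuous for this convergence. We also use Theorem 3.6 of Bellini et al. [2021]:

**(K3)** A proper, closed, convex, law-invariant $\mathcal F$ satisfies $\mathcal F(X)\le\mathcal F(Y)$ whenever $X\le_{\rm cx}Y$, that is, whenever $Eg(X)\le Eg(Y)$ for all convex $g$.

In particular, a law-invariant error has $\mathcal E(X)\ge\mathcal E(EX)$. If it is regular, it therefore also satisfies the limit condition in the original 2013 definition of regularity.

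**Local losses.** A *test variable* for $\mathcal D$ is a random variable $X$ that has a continuous, strictly positive density on a compact interval $I_X$, takes no values outside $I_X$, and satisfies $\mathcal D(\lambda X)<\infty$ for some $\lambda>1$. The last condition is automatic when $\mathcal R$ is monotonic. We call $\mathcal D$ and $\mathcal R$ *sharp* if no test variable has more than one pivot.

**Local Loss Theorem.** *Let $\mathcal D$ be a mixture concave measure of deviation and $X$ a test variable. There is exactly one function $\ell_X$, convex and continuous on $I_X$ and equal to $\infty$ elsewhere, such that*
$$E\ell_X(X)=\mathcal D(X),\qquad E\ell_X(Y)\ge\mathcal D(Y)\ \text{ for all }Y.\tag{3.3}$$
*It has the following properties.*

(i) *If $\mathcal F$ is closed and mixture concave, with $\mathcal F\ge\mathcal D$ and $\mathcal F(X)=\mathcal D(X)$, then $\mathcal F(Y)\le E\ell_X(Y)$ for all $Y$.*

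(ii) *Every closed convex function on $\mathbb R$ that satisfies (3.3) agrees with $\ell_X$ on $I_X$.*

(iii) *$\operatorname{argmin}\ell_X\subset\Pi(X)$, with equality if $\mathcal D(X)>0$.*

(iv) *If $\mathcal R$ is monotonic, then $\ell_X(x)+x$ is nondecreasing on $I_X$.*

Let $s(X)$ be the midpoint of $\operatorname{argmin}\ell_X$, and put $e_X(x)=\ell_X(x+s(X))$. The *canonical error* of $\mathcal R$ is
$$\begin{gathered}\mathcal E^\natural=\text{the greatest closed convex functional with }\mathcal E^\natural(0)\le0\text{ and}\\ \mathcal E^\natural(Y)\le E[e_X(Y)]\text{ for all }Y\text{ and all test variables }X.\end{gathered}\tag{3.4}$$
The regrets paired with $\mathcal E^\flat$ and $\mathcal E^\natural$ are denoted by $\mathcal V^\flat$ and $\mathcal V^\natural$.

**Two-Way Quadrangle Theorem.** *Let $\mathcal R$ be a subregular measure of risk, with deviation $\mathcal D$. In* (b), (c), (e) *and the part of* (d) *concerning $\mathcal V^\natural$, let $\Omega$ be atomless.*

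(a) *$\mathcal D$ has a solid antecedent if and only if every $X\in\operatorname{dom}\mathcal D$ has a pivot. In that case $\mathcal E^\flat$ is the least solid antecedent. On $\operatorname{dom}\mathcal D$, its statistic is $\Pi$, and every solid antecedent has $\mathcal S(X)\subset\Pi(X)$. Every pivot $C$ and risk identifier $Q$ for $X$ satisfy $(Q-1)(X-C)\ge0$ almost surely.*

(b) *$\mathcal D$ has a natural antecedent if and only if $\mathcal R$ is mixture concave. In that case $\mathcal E^\flat$ and $\mathcal E^\natural$ are natural antecedents. Moreover, $\mathcal E^\natural$ is the greatest mixture concave antecedent whose statistic contains $s(X)$ for every test variable $X$.*

(c) *If $\mathcal R$ is mixture concave and sharp, the natural antecedents of $\mathcal D$ are exactly the natural errors $\mathcal E$ with*
$$\mathcal E^\flat\le\mathcal E\le\mathcal E^\natural.\tag{3.5}$$
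*All of them have $\mathcal S(X)=\{s(X)\}$ for every test variable $X$.*

(d) *When the condition in* (a) *holds, each of regularity, positive homogeneity and monotonicity holds for $\mathcal V^\flat$ if and only if it holds for $\mathcal R$. When $\mathcal R$ is mixture concave, the same is true of $\mathcal V^\natural$.*

(e) *Diagram 1 and formula (3.4) give one-to-one correspondences among the mixture concave measures of risk, the mixture concave measures of deviation, the canonical regrets and the canonical errors. A natural error with sharp projection is canonical if and only if no other natural error above it has the same projection.*

Several ingredients come from earlier work. The function $\ell_X$ is a local utility function in the sense of Machina [1982], who also related its curvature to risk aversion. He assumed differentiability with respect to the distribution. Here the differentiability we need is derived, from convexity in the random variable together with concavity in its law. Envelopes of expected utilities are familiar in decision theory, for example in Sarver [2018], and mixture concavity of risk measures was studied by Acciaio and Svindland [2013]. Solidity is the counterpart of orthant-monotonicity of norms [Gries, 1967].

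The closest uniqueness result known to us is Theorem 1 of Blier-Wong et al. [2026], which extends one of Ben-Tal and Teboulle [2007]. It characterizes the risk measures generated by an expected regret and shows that, apart from the mean, they determine the integrand up to a shift. That result compares expectation functionals with each other. The present theorem does not assume an expectation representation, and it compares all natural antecedents.

For coherent risk measures, Sun et al. [2020] describe antecedents through extensions of the risk envelope. For spectral measures, Rockafellar and Royset [2018] and Kouri [2019] develop quadrangles with mixed quantiles or superquantiles as statistics. By (a), for the profiles of Example 2, such an error can be solid only if its statistic is always an $\alpha$-quantile. Thus not every error in use is canonical.

Without sharpness, the choice of the midpoint in $s(X)$ is a convention, and Example 3 shows that a greatest natural antecedent may not exist. We do not determine exactly when one exists in that case.

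## 4 Local Losses and the Proof of the Correspondences

### Proof of the Local Loss Theorem

Write $I=I_X=[a,b]$. Let $\mu$, $F$ and $f$ be the law, distribution function and density of $X$.

*Step 1: a subgradient.* Choose $\lambda>1$ with $\mathcal D(\lambda X)<\infty$, and put $W=\lambda(X-EX)$. The conditional expectation $Z$ of $W$ given $1_{\{W>0\}}$ has mean zero and two values $-c_1<0<c_2$. If $|Y|\le\frac12\min\{c_1,c_2\}$, then $Y-EY$ lies in $[-c_1,c_2]$, so
$$Y-EY\le_{\rm cx}Z\le_{\rm cx}W.$$
By (K3), $\mathcal D(Y)\le\mathcal D(\lambda X)$. Convexity then gives $\mathcal D(X+(1-\lambda^{-1})Y)\le\mathcal D(\lambda X)$.

The convex function $\Psi(g)=\mathcal D(X+g(X))$ on the Banach space $C(I)$ is therefore bounded above near 0. Hence it has a subgradient at 0, which is a finite signed measure $m$ on $I$:
$$\mathcal D(X+g(X))\ge\mathcal D(X)+\int g\,dm\quad\text{for all }g\in C(I).\tag{4.1}$$
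Taking $g$ constant shows that $m(I)=0$.

*Step 2: differentiation along mixtures.* Let $\nu$ be a law on $I$ with a continuous density, and let $F+\Delta$ be its distribution function. Then $\Delta\in C^1(I)$ and $\Delta(a)=\Delta(b)=0$. For some $\varepsilon>0$, the measure $\mu_t=\mu+t(\nu-\mu)$ is a probability law for all $t\in[-\varepsilon,1]$.

For small $|t|$ the density of $\mu_t$ is positive on $I$. The map $T_t=(F+t\Delta)^{-1}\circ F$ is then continuous, and $T_t(X)$ has law $\mu_t$. Apply the mean value theorem to $F(T_tx)-F(x)=-t\Delta(T_tx)$. Since $\Delta$ and $1/f$ are uniformly continuous, we get
$$T_tx-x=-t\Delta(x)/f(x)+o(t)\quad\text{uniformly on }I.$$
Thus (4.1) gives, as $t\to0$ from either side,
$$\mathcal D(\mu_t)\ge\mathcal D(\mu)+tL(\nu)+o(t),\qquad L(\nu)=-\int\frac{\Delta}{f}\,dm.\tag{4.2}$$

Let $\mathcal F$ be as in (i); the choice $\mathcal F=\mathcal D$ is allowed. The function $k(t)=\mathcal F(\mu_t)$ is nonnegative and concave on $[-\varepsilon,1]$. It is finite at the interior point 0, so (3.2) makes it finite throughout. Concavity gives $k'_+(0)\le k'_-(0)$, while (4.2) gives $k'_-(0)\le L(\nu)\le k'_+(0)$. Consequently
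$$k'(0)=L(\nu),\qquad \mathcal F(\nu)=k(1)\le\mathcal D(\mu)+L(\nu).\tag{4.3}$$

*Step 3: the loss function.* On $I$ define the bounded function
$$\ell(y)=c+\int_{(a,y)}\frac{dm}{f},\tag{4.4}$$
with $c$ chosen so that $\int\ell\,d\mu=\mathcal D(\mu)$. By Fubini's theorem, $\int\ell\,d(\nu-\mu)=L(\nu)$. So (4.3) says that $\mathcal F(\nu)\le\int\ell\,d\nu$.

Take a nonnegative $w\in C_c^\infty(a,b)$, and let $\nu$ have density $f+\delta w''$ with $\delta>0$ small. Then $\mu\le_{\rm cx}\mu_t$ for $t\in[0,1]$. By (K3) and (4.3) with $\mathcal F=\mathcal D$, we have $\int\ell w''\,dx\ge0$. Hence $\ell$ agrees almost everywhere with a convex function on $(a,b)$. That function is bounded, so it extends continuously to $I$. Let $\ell_X$ be this extension, with value $\infty$ outside $I$.

Every law on $I$ is a limit of laws with continuous densities on $I$. Since $\mathcal F$ is closed and $\ell_X$ is continuous on $I$, the inequality $\mathcal F(\nu)\le\int\ell_X\,d\nu$ extends to all laws on $I$. For other laws its right side is $\infty$. This proves (3.3) and (i).

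*Step 4: uniqueness.* Let $\psi$ be as in (ii). Taking $Y$ constant in (3.3) shows that $\psi\ge0$, so $Y\mapsto E\psi(Y)$ is closed by Fatou's lemma. Apply (i) to this functional, with $Y$ constant, to obtain $\psi\le\ell_X$. Both functions are continuous on $I$ and have the same integral against $\mu$. They therefore agree on $I$. This proves (ii) and the uniqueness of $\ell_X$.

*Step 5: pivots.* If $C$ minimizes $\ell_X$, then for every event $A$,
$$\mathcal D(1_A(X-C))\le E\ell_X(C+1_A(X-C))\le E\ell_X(X)=\mathcal D(X).$$
Thus $C$ is a pivot.

For the converse we use the following inequality, valid for any measure of deviation:
$$\mathcal D(\theta Y)\le\mathcal E^\flat(Y)\quad\text{whenever }0\le\theta\le1.\tag{4.5}$$
A simple $\theta$ is a convex combination of indicators, so convexity proves (4.5) for simple $\theta$. Closedness proves it in general.

Let $C$ be a pivot and suppose $\mathcal D(X)>0$. For continuous $\vartheta:I\to[0,1]$, insert $g(x)=\vartheta(x)(C-x)$ in (4.1). By (4.5), the left side is at most $\mathcal D(X)$. Hence $\int\vartheta(x)(x-C)\,dm\ge0$ for all such $\vartheta$. So $m$ is nonpositive to the left of $C$ and nonnegative to its right.

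If $C\notin I$, then $m(I)=0$ forces $m=0$. But then (4.1) with $g(x)=-x$ gives $\mathcal D(X)=0$, a contradiction. Thus $C\in I$. By (4.4) and continuity, $\ell_X$ is nonincreasing on $[a,C]$ and nondecreasing on $[C,b]$. This proves (iii).

*Step 6: monotonicity.* With $w$ as in Step 3, let $\nu$ have density $f-\delta w'$. Then $\mu_t$ stochastically dominates $\mu$ for $t\in[0,1]$. If $\mathcal R$ is monotonic, it follows that $\mathcal R(\mu_t)\ge\mathcal R(\mu)$. Differentiating at 0 gives $\int(\ell_X(x)+x)w'(x)\,dx\le0$, which proves (iv). ∎

The next lemma allows us to pass from test variables to the whole domain.

**Approximation Lemma.** *Let $\Omega$ be atomless and $\mathcal D$ a law-invariant measure of deviation. Every nonconstant $Y\in\operatorname{dom}\mathcal D$ is the $\mathcal L^p$ limit of test variables $X_n$ with $\mathcal D(X_n)\le\mathcal D(Y)$.*

*Proof.* Write $Y=q(U)$ with $q=q_Y$. Put $b_{nk}(u)=\binom nk u^k(1-u)^{n-k}$ and
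$$q_n=\sum_{k=0}^nc_{nk}b_{nk},\qquad c_{nk}=(n+1)\int_0^1b_{nk}(v)q(v)\,dv.$$
These are the Bernstein–Durrmeyer polynomials of $q$, and they converge to $q$ in $\mathcal L^p(0,1)$ [Derriennic, 1981]. The kernel $(n+1)\sum_kb_{nk}(u)b_{nk}(v)$ is nonnegative and integrates to 1 in each variable. Jensen's inequality therefore gives $q_n(U)\le_{\rm cx}Y$.

The distribution functions of the beta densities $(n+1)b_{nk}$ decrease strictly in $k$ at each point of $(0,1)$. Since $q$ is nondecreasing and nonconstant, $c_{nk}$ increases strictly in $k$. Hence
$$q_n'=n\sum_{k=0}^{n-1}(c_{n,k+1}-c_{nk})b_{n-1,k}>0\quad\text{on }[0,1].$$
So $q_n(U)$ has a continuous positive density on a compact interval, and $\mathcal D(q_n(U))\le\mathcal D(Y)$ by (K3). Take $X_n=(1-1/n)q_n(U)$ for $n\ge2$. ∎

### Proof of the Two-Way Quadrangle Theorem

We begin with an observation.

**(O)** *If $\mathcal F$ is closed, convex and solid, with $\mathcal F(0)=0$ and $\mathcal F\ge\mathcal D$, then $\mathcal F\ge\mathcal E^\flat$ and $\mathcal F$ is a measure of error. It is regular if $\mathcal D$ is.*

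Indeed, $\mathcal F(X)\ge\mathcal F(1_AX)\ge\mathcal D(1_AX)$ for every $A$. If $X\ne0$, then $1_AX$ is nonconstant for some $A$, and the assertions follow.

*Part (a).* The functional $\mathcal E^\flat$ is closed and convex as a supremum of such functionals. It vanishes at 0, majorizes $\mathcal D$, and is solid by (4.5). By (O) it is a measure of error. By (3.1), it projects onto $\mathcal D$ exactly when every $X\in\operatorname{dom}\mathcal D$ has a pivot, and its statistic is then $\Pi$.

Any solid antecedent $\mathcal E$ majorizes $\mathcal E^\flat$ by (O). For $X\in\operatorname{dom}\mathcal D$ and $C\in\mathcal S(X)$ we get
$$\mathcal E^\flat(X-C)\le\mathcal E(X-C)=\mathcal D(X).$$
So $\emptyset\ne\mathcal S(X)\subset\Pi(X)$.

Finally, if $C$ is a pivot and $Q$ a risk identifier, then for every event $B$,
$$\mathcal D(X)\ge\mathcal D(X-1_B(X-C))\ge\mathcal D(X)-E[1_B(Q-1)(X-C)].$$
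This gives the sign condition.

*Part (b).* The projection of a mixture concave error is an infimum of mixture concave functionals. This proves necessity. Suppose now that $\mathcal D$ is mixture concave.

Let $\mathcal K_0$ consist of the functions $e_X$ and the function that is 0 at 0 and $\infty$ elsewhere. Every $e\in\mathcal K_0$ is closed and convex, has compact domain, is minimized at 0, and satisfies $Ee(Y)\ge\mathcal D(Y)$ for all $Y$. Let $\mathcal K$ consist of all finite epigraphical averages
$$e(x)=\min\Big\{\sum_i\lambda_ie_i(x_i)\ \Big|\ \sum_i\lambda_ix_i=x\Big\},\qquad e_i\in\mathcal K_0,\quad\lambda_i>0,\quad\sum_i\lambda_i=1.$$
Such an $e$ is again closed and convex with compact domain. It is minimized at 0, because
$$e(0)\le\sum_i\lambda_ie_i(0)\le e(x)\quad\text{for all }x.$$
The minimizers $x_i$ are bounded and can be chosen measurably in $x\in\operatorname{dom}e$ [Rockafellar and Wets, 1998, Theorem 14.37]. Therefore
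$$Ee(Y)=\inf\Big\{\sum_i\lambda_iEe_i(Y_i)\ \Big|\ \sum_i\lambda_iY_i=Y\Big\}.$$
It follows that
$$\mathcal H(Y)=\inf_{e\in\mathcal K}Ee(Y)\tag{4.6}$$
is the convex hull of $\inf_{e\in\mathcal K_0}Ee(Y)$. Thus $\mathcal E^\natural$ is the lower semicontinuous hull of $\mathcal H$. Since $\mathcal D$ is closed and convex, $\mathcal D\le\mathcal E^\natural\le\mathcal H$. In particular $\mathcal E^\natural(0)=0$.

By (4.6), $\mathcal H$ is solid and mixture concave. To see that $\mathcal E^\natural$ inherits these properties, choose $Y_n\to Y$ with $\mathcal H(Y_n)\to\mathcal E^\natural(Y)$.

- If $0\le\theta\le1$, then $\theta Y_n\to\theta Y$ and $\mathcal H(\theta Y_n)\le\mathcal H(Y_n)$. So $\mathcal E^\natural$ is solid.
- If $Y'=q_Y(U')$ has the same law as $Y$, then $q_{Y_n}(U')\to Y'$. So $\mathcal E^\natural(Y')\le\mathcal E^\natural(Y)$, and symmetry gives law invariance.
- Realize $t\mu+(1-t)\nu$ by a $Y$ having conditional laws $\mu$ and $\nu$ on an event $A$ of probability $t$ and on its complement. The conditional laws $\mu_n,\nu_n$ of $Y_n$ converge to $\mu,\nu$. Taking lower limits in $\mathcal H(Y_n)\ge t\mathcal H(\mu_n)+(1-t)\mathcal H(\nu_n)$ gives (3.2) for $\mathcal E^\natural$.

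By (O), $\mathcal E^\natural$ is a natural error. Its projection $\mathcal D'$ is closed by (K1) and satisfies $\mathcal D'\ge\mathcal D$. For a test variable $X$,
$$\mathcal D'(X)\le\mathcal E^\natural(X-s(X))\le E\ell_X(X)=\mathcal D(X).$$
The Approximation Lemma extends $\mathcal D'\le\mathcal D$ to every nonconstant $Y\in\operatorname{dom}\mathcal D$, and both functionals vanish on constants. Hence $\mathcal D'=\mathcal D$. The last display also shows that $s(X)$ belongs to the statistic of $\mathcal E^\natural$.

Let $\mathcal E$ be any mixture concave antecedent with $s(X)\in\mathcal S(X)$ for all test variables. Apply (i) of the Local Loss Theorem to $\mathcal F(Y)=\mathcal E(Y-s(X))$. It gives $\mathcal E(Y)\le Ee_X(Y)$ for all $Y$. By (3.4), $\mathcal E\le\mathcal E^\natural$.

Because a solid antecedent exists, (a) shows that $\mathcal E^\flat$ is one too. It remains to show that $\mathcal E^\flat$ is mixture concave. For $X$ with law $\mu$ we claim that
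$$\mathcal E^\flat(X)=\sup\{\mathcal D(\nu)\mid\nu\text{ a law with }\nu\le\mu\text{ on }\mathbb R\setminus\{0\}\}.\tag{4.7}$$
The law of $1_AX$ is always such a $\nu$. Conversely, given $\nu$, split $\mathbb R\setminus\{0\}$ into countably many intervals $J$ of length at most $1/n$. Within each event $\{X\in J\}$ choose an event of probability $\nu(J)$, and let $A_n$ be their union. The quantile function of $1_{A_n}X$ is within $1/n$ of that of $\nu$. Closedness gives $\mathcal D(\nu)\le\mathcal E^\flat(X)$, which proves (4.7).

The constraint in (4.7) is preserved when the pairs $(\mu,\nu)$ are mixed. So $\mathcal E^\flat$ inherits mixture concavity from $\mathcal D$.

*Part (c).* Sharpness and (iii) of the Local Loss Theorem give $\Pi(X)=\{s(X)\}$ for test variables. By (a), every natural antecedent has this statistic. Parts (a) and (b) then give (3.5). Conversely, the projection of an error satisfying (3.5) lies between two copies of $\mathcal D$.

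*Part (d).* The implications from regret to risk are in (K1), and regularity in the other direction is in (O).

If $\mathcal D$ is positively homogeneous, so is $\mathcal E^\flat$, directly from (3.1). When $\mathcal D$ is also mixture concave, uniqueness of local losses gives $e_{\lambda X}(x)=\lambda e_X(x/\lambda)$. Hence $\mathcal H$ and $\mathcal E^\natural$ are positively homogeneous as well.

Let $\mathcal R$ be monotonic. For $Y\le0$, (K2) gives $\mathcal D(1_AY)\le E|Y|$ for every $A$. So $\mathcal V^\flat$ is monotonic.

For $\mathcal V^\natural$ we must prove $\mathcal E^\natural(Y)\le-EY$ when $Y\le0$. By closedness we may assume $-K\le Y\le0$ for some $K>0$. Subregularity provides $N>0$ and a random variable $Z$ with values in $[0,N]$ such that $\mathcal D(Z)>0$. Choose test variables $X_n$ with interval $[-N-K-1,0]$ and $EX_n\to0$. By (K2), $\mathcal D(X_n)\to0$.

We have $\ell_{X_n}\ge0$, $E\ell_{X_n}(X_n)\to0$ and $\operatorname{prob}\{X_n>-1\}\to1$. So there are points $x_n\in(-1,0]$ with $\ell_{X_n}(x_n)\to0$. Whenever $s(X_n)<-N-1$, convexity gives $\ell_{X_n}\le\ell_{X_n}(x_n)$ on $[-N-1,-1]$, and then
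$$0<\mathcal D(Z)\le E\ell_{X_n}(Z-N-1)\le\ell_{X_n}(x_n).$$
This is impossible for large $n$. Thus eventually $s(X_n)\ge-N-1$, so that $[-K,0]\subset\operatorname{dom}e_{X_n}$. By (iv) of the Local Loss Theorem,
$$e_{X_n}(x)+x\le e_{X_n}(0)\le\mathcal D(X_n)\quad\text{for }-K\le x\le0.$$
Therefore $\mathcal E^\natural(Y)\le\mathcal D(X_n)-EY$. Let $n\to\infty$.

*Part (e).* By (b), projection inverts the map $\mathcal D\mapsto\mathcal E^\natural$. The remaining correspondences are given by adding or subtracting $EX$. The last assertion follows from (c). ∎

## 5 Further Results for Expectation and Spectral Quadrangles

The space $\Omega$ is atomless throughout this section. We first show that the canonical error is the familiar one whenever the quadrangle comes from a regular expected loss.

**Recovery Theorem.** *Let $e:\mathbb R\to[0,\infty]$ be closed and convex, with $e(0)=0$ and $e(x)>0$ for $x\ne0$. Let $\mathcal E(Y)=\gamma(Ee(Y))$, where either*

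(a) *$\gamma$ is the identity, or*

(b) *$e$ is finite, $\gamma$ is a concave increasing homeomorphism of $[0,\infty]$ onto itself, and $\mathcal E$ is convex.*

*Then $\mathcal E$ is natural, its projection $\mathcal D$ is sharp, and $\mathcal E=\mathcal E^\natural$.*

*Proof.* The functional $\mathcal E$ is a regular natural error; its closedness follows from Fatou's lemma. Let $X$ be a test variable and $C\in\mathcal S(X)$. Where finite, $e$ is strictly monotone on each side of 0. Hence $C\in I_X$.

Put $r=Ee(X-C)\in(0,\infty)$, and let $\kappa>0$ be a supergradient of $\gamma$ at $r$. The function
$$\psi(x)=\gamma(r)+\kappa\,(e(x-C)-r)\tag{5.1}$$
satisfies $E\psi(Y)\ge\mathcal E(Y-C)\ge\mathcal D(Y)$, with equality throughout at $Y=X$. By the Local Loss Theorem, $\psi=\ell_X$ on $I_X$ and $\Pi(X)=\{C\}$. So $\mathcal D$ is sharp, and $\mathcal E\le\mathcal E^\natural$ by (3.5).

For the reverse inequality, let $Y\ne0$ and $\mathcal E(Y)<\infty$. Truncating $Y$ and multiplying it by a factor slightly below 1 do not increase $\mathcal E(Y)$. Since $\mathcal E^\natural$ is closed, we may therefore assume that $Y$ takes values in an interval $J=[a,b]\ni0$ with $\lambda J\subset\operatorname{dom}e$ for some $\lambda>1$. Enlarge $J$, if necessary, so that $a<0$ unless $e\equiv\infty$ on $(-\infty,0)$, and $b>0$ unless $e\equiv\infty$ on $(0,\infty)$.

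Every $X$ with a continuous positive density on $J$ is a test variable. If $a=0$ or $b=0$, any such $X$ has $\mathcal S(X)=\{0\}$. Otherwise, $e$ is Lipschitz near $J$, and its almost everywhere defined derivative has the sign of $x$. We can then choose the density so that $Ee'(X)=0$, which again gives $\mathcal S(X)=\{0\}$.

In case (a), formula (5.1) says that $e_X=e$ on $J$. Hence $\mathcal E^\natural(Y)\le Ee(Y)$.

In case (b), put $\rho=Ee(Y)>0$ and enlarge $J$ until $e(a),e(b)>\rho$. The continuous positive densities on $J$ with $Ee'(X)=0$ form a convex set. Mixing two densities concentrated near $a$ and $b$ gives a member with $Ee(X)>\rho$. Mixing two concentrated close to 0, on opposite sides, gives one with $Ee(X)<\rho$. Some member therefore has $Ee(X)=\rho$. For this member, (5.1) yields
$$\mathcal E^\natural(Y)\le Ee_X(Y)=\gamma(\rho)=\mathcal E(Y).\qquad∎$$

This confirms Example 1. The norms $\lambda\|Y\|_r$ with $1\le r<\infty$ come from $e(x)=|x|^r$ and $\gamma(t)=\lambda t^{1/r}$.

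**Spectral Theorem.** *The risk measure of Example 2 is regular, mixture concave and sharp. Its errors $\mathcal E^\flat$ and $\mathcal E^\natural$ are given by (2.1), and on $\operatorname{dom}\mathcal D$ both have the $\alpha$-quantile interval as statistic. The natural antecedent is unique if and only if $\phi$ is continuous at $\alpha$.*

*Proof.* Put $G_Y(x)=\operatorname{prob}\{Y>x\}$, $\tau=1-\alpha$ and $h(t)=\int_{1-t}^1(\phi(u)-1)\,du$. The function $h$ is continuous and concave. It vanishes at 0 and 1 and is positive between them. Its only maximizer is $\tau$, with left derivative $\kappa_+$ and right derivative $-\kappa_-$ there. By Fubini's theorem,
$$\mathcal D(Y)=\int_{-\infty}^\infty h(G_Y(x))\,dx.$$
Spectral functionals are convex [Acerbi, 2002]. The formula shows that $\mathcal D$ is also closed, regular and mixture concave.

Define
$$h_+(t)=\begin{cases}h(t),&t\le\tau,\\h(\tau)+\kappa_+(t-\tau),&t\ge\tau,\end{cases}\qquad
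h_-(t)=\begin{cases}h(\tau)+\kappa_-(\tau-t),&t\le\tau,\\h(t),&t\ge\tau.\end{cases}$$
By Fubini's theorem again, the last expression in (2.1) equals
$$\mathcal E_1(Y)=\int_0^\infty h_+(G_Y(x))\,dx+\int_{-\infty}^0h_-(G_Y(x))\,dx.$$
The expression given for $\mathcal E^\flat$ in (2.1) equals the functional $\mathcal E_0$ obtained by replacing $\kappa_\pm$ with 0.

Each of $\mathcal E_0,\mathcal E_1$ is the sum of a spectral functional of $Y_+$ and one of $Y_-$, with nonnegative nondecreasing weights. Each is therefore convex and solid. Each is closed by Fatou's lemma and mixture concave by the concavity of $h_\pm$. Furthermore,
$$\mathcal E_1(Y-C)=\mathcal D(Y)+\int_C^\infty(h_+-h)(G_Y(x))\,dx+\int_{-\infty}^C(h_--h)(G_Y(x))\,dx.$$
The differences $h_\pm-h$ are nonnegative, and they are positive exactly on $(\tau,1]$ and $[0,\tau)$ respectively. The last two integrals thus vanish exactly when $C$ is an $\alpha$-quantile of $Y$. The same argument applies to $\mathcal E_0$. Both functionals are natural antecedents with the stated statistic.

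Write $Y=q_Y(U)$ and let $A=\{U>\alpha,\,Y>0\}\cup\{U<\alpha,\,Y<0\}$. The survival function of $1_AY$ is $\min\{G_Y,\tau\}$ on $(0,\infty)$ and $\max\{G_Y,\tau\}$ on $(-\infty,0)$. Thus $\mathcal D(1_AY)=\mathcal E_0(Y)$. Together with (O), this gives $\mathcal E^\flat=\mathcal E_0$. The pivots are therefore the $\alpha$-quantiles, so $\mathcal D$ is sharp and $\mathcal E_1\le\mathcal E^\natural$.

It remains to prove $\mathcal E^\natural(Y)\le\mathcal E_1(Y)$. By truncation, solidity and closedness, we may assume $|Y|\le K$. Bounded convergence makes $\mathcal E_1$ continuous on the laws on $[-K,K]$. So we may further assume that $Y$ has a continuous positive density on that interval.

Let $X$ be a test variable on the same interval with $G_X(0)=\tau$. For $W$ with values in $[-K,K]$, put
$$\Lambda_X(W)=\int_{-K}^K\big[h(G_X)+h'(G_X)(G_W-G_X)\big]\,dx.\tag{5.2}$$
Here $h'(G_X)$ exists almost everywhere. It is integrable because $h'$ is integrable and the density of $X$ is bounded below on the interval.

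We have $\Lambda_X(W)=E\psi(W)$ for a continuous convex $\psi$ with derivative $h'(G_X)$ and unique minimizer 0. Concavity of $h$ gives $\Lambda_X\ge\mathcal D$, with equality at $X$. Hence $\psi=\ell_X=e_X$ on $[-K,K]$, and $\mathcal E^\natural(Y)\le\Lambda_X(Y)$.

Let $x_0$ be the $\alpha$-quantile of $Y$. If $x_0=0$, take $X=Y$. Suppose $x_0>0$; the case $x_0<0$ is symmetric. For small $\delta>0$, choose $X$ with $G_X(0)=\tau$ and $G_X=G_Y$ outside $(-\delta,x_0+\delta)$. This is possible because $G_Y(-\delta)>\tau>G_Y(x_0+\delta)$. The integrand of $\Lambda_X(Y)$ behaves as follows.

- Outside $(-\delta,x_0+\delta)$ it equals $h(G_Y)$, which is the integrand of $\mathcal E_1(Y)$ there.
- On $(0,x_0)$ we have $G_Y(x_0+\delta)<G_X<\tau$. As $\delta\to0$, the integrand converges boundedly to $h(\tau)+\kappa_+(G_Y-\tau)=h_+(G_Y)$.
- On the two remaining intervals, each of length $\delta$, it is bounded uniformly for small $\delta$.

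Hence $\Lambda_X(Y)\to\mathcal E_1(Y)$, and $\mathcal E^\natural=\mathcal E_1$.

By (3.5), the natural antecedent is unique exactly when $\mathcal E_0=\mathcal E_1$. Evaluating at $Y=\pm1$ shows that this is equivalent to $\kappa_+=\kappa_-=0$, which is continuity of $\phi$ at $\alpha$. ∎

We close by justifying the remaining examples.

*Example 3.* The deviation is the projection of $\sup|Y|$, so it is mixture concave. For $I_X=[a,b]$, the constant $(b-a)/2$ on $I_X$ satisfies (3.3). Thus the functions $e_X$ are the constants $r$ on $[-r,r]$, for $r>0$, and (3.4) gives $\mathcal E^\natural(Y)=\sup|Y|$.

Now let $\mathcal E(Y)=\frac12\sup Y$ for $Y\ge0$, and $\mathcal E(Y)=\infty$ otherwise. Both $\mathcal E(Y)$ and $\mathcal E(-Y)$ are natural antecedents. Their maximum is infinite at every $Y\ne0$, so no antecedent majorizes both.

*Example 4.* The error $\max\{EX_+,EX_-\}$ is solid, and its value at $X-C$ is minimized by $C=EX$. Let $\mu_t$ give the points $-1,0,1$ the probabilities $\frac14-t,\frac12,\frac14+t$. Then $\mu_0=\frac12\mu_{1/8}+\frac12\mu_{-1/8}$, but
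$$\mathcal D(\mu_0)=\tfrac14<\tfrac9{32}=\mathcal D(\mu_{\pm1/8}).$$
The deviation is not mixture concave, so part (b) of the main theorem excludes a natural antecedent.

*Example 5.* For $X$ uniform on $(0,1)$, both risk measures in the maximum have deviation $\frac18$. A pivot for their maximum would therefore be a pivot for each. By the Spectral Theorem, it would equal both $\frac14$ and $\frac34$. So $X$ has no pivot, and part (a) excludes a solid antecedent.
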